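# Generic Identification of Order-k Latent Structure from k+3 Blocks and One Critical Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $d$ dependent sources observed through an unknown diffeomorphism. Their smooth positive density changes from one block of data to the next and always factorizes into interactions of at most $k$ variables. We prove that $k+3$ blocks identify the interaction structure for every $d$, provided that one log-likelihood ratio has a critical point at which the derivatives of the ratios are generic. The true structure is then, up to relabelling, the unique simplest one that explains the data. For pairwise models this means five blocks and the fewest edges. Near the critical point, the latent densities are also determined up to unavoidable changes of variables. With $k+1$ blocks, identification fails on an open set of models. The case of $k+2$ blocks remains open.

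## 1 Introduction

Let $X=f(S)$, where $S\in\mathbb R^d$ is latent, $f$ is fixed, and the law of $S$ changes between blocks of data, also called environments. Block stationary ICA treats linear $f$ and independent sources. The proposal in [1] is to compare blocks through the gradients of their densities, which carry more information than covariances. Behind it lies a general question: how much of the hidden model do a few blocks reveal, when their whole distributions are used?

For nonlinear $f$, one block reveals nothing about latent dependence, since it can always be explained by independent sources [2]. Under variability assumptions, $2d+1$ blocks recover independent sources [4], and $2d+|E|+1$ blocks recover a latent Markov network with edge set $E$ [5]. These proofs work by pinning down the sources, and the graph comes as a consequence. Any such proof needs a number of blocks that grows with $d$, because the sources are not identifiable from fewer than $d$ blocks (Section 4.2).

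We show that this obstruction does not apply to the graph. Suppose the latent densities are smooth and positive, with interactions of at most $k$ variables. Suppose also that one log-likelihood ratio has a critical point, where the derivatives of the ratios avoid the zeros of a certain polynomial. Then $k+3$ blocks single out the true structure as the simplest explanation, and they determine the latent densities near that point up to reparametrization (Theorem 1). Competing explanations need not be generic. Conversely, $k+1$ blocks do not suffice (Theorem 2). Thus, under these assumptions, five blocks determine a pairwise graph on a thousand latent variables, although the variables themselves cannot be recovered.

Section 2 states the main theorem and Section 3 proves it. Section 4 gives the lower bound, and Section 5 discusses earlier work.

## 2 Block Stationary Sources with Interactions

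### 2.1 The setup

Smooth means $C^\infty$. A *structure* $\Delta$ is a family of subsets of $[d]$, called faces, that contains all singletons and is closed under taking subsets. Its maximal faces are its *interactions*, and their largest size is its *order*. A function is *$\Delta$-additive* if it is a sum of smooth functions $w_C(s_C)$, $C\in\Delta$.

A *$\Delta$-model* with $L$ blocks consists of positive densities $p_1,\dots,p_L$ on $\mathbb R^d$ with $\Delta$-additive logarithms. Pairwise Markov networks have order two. A Bayesian network with at most $k-1$ parents per node has order at most $k$, and its two-element faces are the edges of the moral graph.

We know the law of $X=f(S)$ in each block, where $f$ is an unknown diffeomorphism onto a manifold. A $\Gamma$-model $q_1,\dots,q_L$, with its own mixing onto that manifold, can give the same laws exactly when
$$p_b=(q_b\circ h)\,|\det Dh|,\qquad b=1,\dots,L,\tag{1}$$
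for a diffeomorphism $h$ of $\mathbb R^d$. We call $(q,h)$ a *rival*. For a *local rival at $z$*, we only require (1) near $z$ and additivity near $h(z)$.

The single interaction $[d]$ explains all data, so a preference for simple structures is needed. Let $c_j(\Delta)$ count the interactions of size $j$. Write $\Gamma\preceq\Delta$ if $(c_d(\Gamma),\dots,c_2(\Gamma))$ is lexicographically at most $(c_d(\Delta),\dots,c_2(\Delta))$. For pairwise $\Delta$, this says that $\Gamma$ is pairwise and has no more edges.

Let $J_i$ be the intersection of the interactions containing $i$. A diffeomorphism $g$ is *admissible* if each $g_i$ depends only on $s_{J_i}$. In a pairwise graph without leaves, this means that $g$ acts coordinatewise.

Admissible maps are an unavoidable ambiguity, because
$$w\circ g\ \text{ and }\ \log|\det Dg|\ \text{ are $\Delta$-additive whenever $w$ is.}\tag{2}$$
Indeed, $g_C$ depends only on $s_C$ for each interaction $C$. Moreover, the relation $j\in J_i$ is a preorder. Hence $Dg$ is block triangular, and each diagonal block depends on a single $s_{J_i}$.

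A *contrast* is a function $\sum_b\alpha_b\log p_b$ with $\sum_b\alpha_b=0$. We use $n+1$ contrasts $u=(u_0,\dots,u_n)$, for example $u_l=\log(p_{l+2}/p_1)$. Let $z$ be a critical point of $u_0$. The *free coefficients* at $z$ are the Taylor coefficients of the $u_l$ on nonconstant monomials whose variables form a face, excluding the linear terms of $u_0$. All other nonconstant coefficients vanish.

### 2.2 The main theorem

**Theorem 1.** *Let $\Delta$ have order at most $k$, where $k\ge2$, and put $n=k+1$. There is a nonzero polynomial $R$ in finitely many free coefficients, depending only on $\Delta$ and $k$, with the following property.*

*Take a $\Delta$-model with $L\ge k+3$ blocks, contrasts $u_0,\dots,u_n$, and a critical point $z$ of $u_0$ at which $R\ne0$. Let $(q,h)$ be any local rival at $z$ with structure $\Gamma\preceq\Delta$. After relabelling the coordinates of the rival:*

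*(a) $\Gamma=\Delta$.*

*(b) There is an admissible local diffeomorphism $g$ such that $p_b=(q_b\circ g)|\det Dg|$ near $z$ for every $b$.*

*(c) Suppose further that the rival is global, all $p_b$ and $q_b$ are real analytic, $J_i=\{i\}$ for every $i$, and $u_0\to-\infty$ at infinity. Then (b) holds on all of $\mathbb R^d$ with a coordinatewise diffeomorphism $g$.*

The theorem does not assert that $g=h$. It identifies the latent laws, while the mixing may remain ambiguous. Since any two structures are comparable, it also shows that two observationally equivalent models which both satisfy its hypothesis have isomorphic structures.

**The hypothesis.** Take $u_l=\log(p_{l+2}/p_1)$. A critical point exists, for instance, whenever $p_2/p_1\to0$ at infinity. Among models with a critical point, the condition $R\neq0$ is generic in the following senses.

- It is open. We include the Hessian determinant of $u_0$ as a factor of $R$, so the critical point persists under small smooth perturbations.
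- It is dense. Adding small bump functions of the variables $s_C$ to $\log p_{l+2}$ and renormalizing moves any finite set of free coefficients in any direction. Within Bayesian networks, the same is achieved by adding $\partial\chi/\partial s_i$ to the conditional density of node $i$, with $\chi$ a small bump function of $i$ and its parents.
- It holds almost everywhere in any smooth parametric family whose parameters move the relevant Taylor coefficients submersively at each point. The equations $\nabla u_0=0$ and $R=0$ have codimension $d+1$, so for almost every parameter they have no common solution $z$.

### 2.3 The method

Let $v$ consist of the same contrasts of the rival. The Jacobian in (1) cancels, giving $u=v\circ h$. For $\theta\in\mathbb R^n$, put $\theta_0=1$ and
$$u_\theta=\sum_{l=0}^n\theta_lu_l .$$
If $z$ is nondegenerate, then for small $\theta$ the function $u_\theta$ has a unique critical point $\sigma(\theta)$ near $z$. We call $\sigma$ the *ridge* and $M_u(\theta)=u_\theta(\sigma(\theta))$ the *value function*. The rival has ridge $\tau=h\circ\sigma$, so $M_u=M_v$. Differentiation gives
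$$u_l\circ\sigma=\partial_lM_u\quad(l\ge1),\qquad u_0\circ\sigma=M_u-\sum_{l\geq1}\theta_l\partial_lM_u.\tag{3}$$

The structure will be read from this one observable function of $k+1$ variables. Perturbing $u_0$ by $\phi(s_C)$ changes $M_u$, to first order, by $\phi(\sigma_C(\theta))$. For a generic model, a rival must be able to follow every such perturbation. We show that it can do so only if one of its interactions determines $\sigma_C$ along the ridge.

## 3 Identifying the Latent Model

We first work with formal power series over a field $K$ of characteristic zero. Let $F$ be the fraction field of $K[[\theta_1,\dots,\theta_n]]$. A *vector field* is an operator $V=\sum_{l=1}^n a_l\partial_l$ on $F$, with $a_l\in F$.

### 3.1 A useful lemma

**Lemma 1.** *Let $x\in F$ be nonzero, let $c_1,\dots,c_r\in F$, and let $V_1,\dots,V_r$ be vector fields, not necessarily distinct, with $V_jx\ne0$. Only finitely many powers $x^N$ belong to $W=\sum_jc_j\ker V_j$.*

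*Proof.* We may assume that $r\ge1$ and all $c_j\ne0$. Let $\mathcal D$ be the ring of differential operators with coefficients in $F$, and let $\mathcal D_e$ consist of those of order at most $e$. The associated graded ring is the polynomial ring $F[\xi_1,\dots,\xi_n]$. The operator $P_j=c_jV_jc_j^{-1}$ annihilates $c_j\ker V_j$ and has the same principal symbol as $V_j$.

Consider the left module $\mathcal A=\bigoplus_j\mathcal D/\mathcal DP_j$, filtered by the images $\mathcal A_e$ of $\bigoplus_j\mathcal D_e$. Put $Q=P_1\cdots P_r$. Operators commute up to terms of lower order, so in the $j$th summand we can move $P_j$ to the far right. This gives $Q\mathcal A_e\subset\mathcal A_{e+r-1}$. For $\mathbf 1=(1,\dots,1)$, it follows that $Q^\nu\mathbf 1\in\mathcal A_{\nu(r-1)}$.

Give $\mathcal B=\mathcal D\mathbf 1$ the filtration $\mathcal B\cap\mathcal A_e$. Its graded module is a submodule of the finitely generated graded module of $\mathcal A$. By Hilbert's basis theorem, it is generated by the classes of finitely many elements $B_i\mathbf 1$. If $e_0$ bounds the orders of the $B_i$, induction on $e$ yields
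$$\mathcal B\cap\mathcal A_e\subset\mathcal D_{e+e_0}\mathbf 1.$$

Take $\nu=e_0+1$. Then $Q^\nu\mathbf 1=A\mathbf 1$ for some $A$ of order at most $\nu r-1$. The operator $P=Q^\nu-A$ lies in every $\mathcal DP_j$, so it annihilates $W$. However, $x^{-N}P(x^N)$ is a polynomial in $N$ with leading coefficient $\prod_j(V_jx/x)^\nu\ne0$. It has only finitely many roots. ∎

### 3.2 Generic power series

A power series is $\Delta$-additive if the variables of each of its monomials form a face. Call $u\in K[[s]]^{n+1}$ *centred* if it has no constant terms and $u_0$ has zero gradient and invertible Hessian at $0$. The formal implicit function theorem then defines $\sigma$, with $\sigma(0)=0$, and $M_u$. Identity (3) remains valid. Put $H=(\nabla^2u_\theta)\circ\sigma$.

Throughout this subsection, $n=k+1$ and $u$ is *generic*: it is centred and $\Delta$-additive, and its free coefficients are algebraically independent over $\mathbb Q$. This has two consequences.

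First, the matrix $D\sigma(0)=-H(0)^{-1}(\nabla u_1(0),\dots,\nabla u_n(0))$ has algebraically independent entries. Any $k+1$ or fewer of its rows are therefore linearly independent. Let $\ell(C)$ be the $F$-span of the differentials $d\sigma_i$, $i\in C$. For distinct interactions $C,C'$,
$$\dim\ell(C)=|C|,\qquad \ell(C)\not\subset\ell(C').\tag{4}$$

Second, fix $l$ and a rational $\Delta$-additive polynomial $\phi$ with no terms of degree below two. There is a derivation $\delta$ of the field $K$ which, applied to coefficients, satisfies $\delta u_l=\phi$ and $\delta u_{l'}=0$ for $l'\ne l$. To obtain it, prescribe $\delta$ on a transcendence basis containing the free coefficients. In characteristic zero it extends to $K$.

Such a derivation commutes with partial derivatives and obeys
$$\delta(w\circ\sigma)=(\delta w)\circ\sigma+(\nabla w\circ\sigma)^{\top}\delta\sigma .$$
Applying it to $(\nabla u_\theta)\circ\sigma=0$ and to $M_u$, we obtain
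$$\delta\sigma=-\theta_lH^{-1}(\nabla\phi\circ\sigma),\qquad \delta M_u=\theta_l\,\phi\circ\sigma.\tag{5}$$
It also preserves additivity for every structure, since it sends zero coefficients to zero.

The next lemma says that the ridge, whose dimension is at most $k+1$, determines every additive function of the $d$ variables.

**Lemma 2.** *If $w\in K[[s]]$ is $\Delta$-additive and $w\circ\sigma=0$, then $w=0$.*

*Proof.* It suffices to prove $\nabla w\circ\sigma=0$. The partial derivatives of $w$ then satisfy the same hypotheses, and iteration shows that all coefficients of $w$ vanish.

Put $\gamma=H^{-1}(\nabla w\circ\sigma)$, and suppose $\gamma_C\ne0$ for some interaction $C$. By (4), avoiding finitely many proper subspaces, we can choose $\lambda\in\mathbb Q^C$ such that $\kappa=\lambda^\top\gamma_C\ne0$ and $x=\lambda^\top\sigma_C$ has $dx\notin\ell(C')$ for every other interaction $C'$. For each such $C'$, choose a vector field $V_{C'}$ that annihilates $\sigma_{C'}$ but not $x$. Since $|C|<n$, there is also a vector field $V\ne0$ annihilating $\sigma_C$.

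Fix $l$ and $N\geq1$, and use $\phi=(\lambda^\top s_C)^{N+1}/(N+1)$. Applying $\delta$ to $w\circ\sigma=0$ gives, by (5),
$$\theta_l\kappa\,x^N=(\delta w)\circ\sigma .$$
Split $\delta w$ into one term per interaction and apply $V$. The term belonging to $C$ disappears, so
$$V(\theta_l\kappa)\,x^N\in\sum_{C'\ne C}\ \sum_{i\in C'}(V\sigma_i)\ker V_{C'} .$$
This holds for all $N\ge1$. Lemma 1 forces $V(\theta_l\kappa)=0$ for every $l$. The case $l=0$ gives $V\kappa=0$. The other cases then give $V\theta_l=0$ for all $l$, contradicting $V\ne0$. ∎

**Lemma 3.** *Let $v$ be centred and $\Gamma$-additive over $K$, with ridge $\tau$. Suppose $M_v=M_u$ and $\Gamma\preceq\Delta$. After relabelling the variables of $v$, we have $\Gamma=\Delta$, and $D\tau_C(0)$ and $D\sigma_C(0)$ have the same row space for every interaction $C$.*

*Proof.* For $G\in\Gamma$, let $\mu(G)$ be the $F$-span of $d\tau_j$, $j\in G$.

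*Step 1: each interaction is covered.* Suppose $\ell(C)$ lies in no $\mu(G)$. Choose $\lambda\in\mathbb Q^C$ so that $x=\lambda^\top\sigma_C$ has $dx\notin\mu(G)$ for every $G$. Choose vector fields $V_G$ annihilating $\tau_G$ but not $x$. For $N\ge2$, use $l=0$ and $\phi=(\lambda^\top s_C)^N$ in (5). Since $(\nabla v_\theta)\circ\tau=0$,
$$x^N=\delta M_u=\delta M_v=\sum_l\theta_l\,(\delta v_l)\circ\tau\ \in\ \sum_{G}\sum_l\theta_l\ker V_G .$$
This contradicts Lemma 1. Hence each interaction $C$ of $\Delta$ has an interaction $G(C)$ of $\Gamma$ with $\ell(C)\subset\mu(G(C))$.

*Step 2: the covering is a matching.* We show by descending induction on $j\geq2$ that $C\mapsto G(C)$ is a bijection between the interactions of size $j$, with $\ell(C)=\mu(G(C))$.

Suppose this holds for all larger sizes, and let $|C|=j$. By (4), $|G(C)|\ge j$. Strict inequality would give $G(C)=G(C')$ for a larger interaction $C'$, and hence $\ell(C)\subset\ell(C')$, contrary to (4). Thus $|G(C)|=j$ and the two spans agree. By (4) again, the map is injective on interactions of size $j$. The counts for larger sizes agree, so $\Gamma\preceq\Delta$ gives $c_j(\Gamma)\le c_j(\Delta)$, and the map is onto. For $j=1$, the same argument gives equality of sizes and spans.

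*Step 3: the matching comes from a permutation.* Let $j\in G(C)$. The series $\sigma_C$ can be completed to a formal coordinate system, and $d\tau_j\in\ell(C)$. Therefore $\tau_j=g_{j,C}\circ\sigma_C$ for a power series $g_{j,C}(s_C)$. If also $j\in G(C')$, then $g_{j,C}-g_{j,C'}$ is $\Delta$-additive and vanishes on the ridge. By Lemma 2, the two series coincide. Call their common value $g_j$.

Consider the rows $\nabla g_j\circ\sigma$. Those with $j\in G(C)$ are supported on $C$, and they span $F^C$ because $\mu(G(C))=\ell(C)$. Together, all the rows span $F^d$. Hence every $j\in[d]$ occurs, and the resulting square matrix is invertible. A nonzero term of its determinant gives a permutation $\pi$ with $\partial g_{\pi(i)}/\partial s_i\ne0$ for all $i$.

Now $\pi(i)\in G(C)$ implies $i\in C$. As the sizes agree, $G(C)=\pi(C)$. These sets cover $[d]$ and include all interactions of $\Gamma$ of size at least two. Thus $\Gamma=\pi(\Delta)$. Relabel so that $\pi$ is the identity.

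*Step 4: the origin.* We have $\tau=g\circ\sigma$, and $g_C$ depends only on $s_C$. Each $u_l-v_l\circ g$ is therefore $\Delta$-additive, and it vanishes on the ridge by (3). Lemma 2 gives $u=v\circ g$. Consequently
$$\nabla^2u_0(0)=Dg(0)^\top\,\nabla^2v_0(0)\,Dg(0),$$
so $Dg(0)$ is invertible. Its rows indexed by $C$ are independent and supported on $C$, which proves the assertion about row spaces. ∎

### 3.3 From power series to densities

**Lemma 4.** *There is a nonzero integer polynomial $R$ in finitely many free coefficients, divisible by $\det\nabla^2u_0(0)$, such that every centred $\Delta$-additive real series $u$ with $R(u)\ne0$ satisfies:*

*(i) any $k+1$ or fewer rows of $D\sigma(0)$ are independent;*

*(ii) if $w$ is $\Delta$-additive and $w\circ\sigma=0$, then $\nabla w(0)=0$;*

*(iii) the statement of Lemma 3 holds for $u$ and every real $v$.*

*Proof.* Property (i) follows from the nonvanishing of suitable minors.

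For (ii), use the first-order language of fields, with constants for the coefficients of $u$, $\sigma$ and $w$. Write down the axioms for fields of characteristic zero, the invertibility of the Hessian, the coefficientwise equations $(\nabla u_\theta)\circ\sigma=0$ and $w\circ\sigma=0$, and the condition $\nabla w(0)\ne0$. Each sentence involves finitely many constants, since $\sigma(0)=0$. Add the sentence $P(u)\ne0$ for every nonzero integer polynomial $P$ in the free coefficients.

By Lemma 2, these sentences have no model. By the compactness theorem, some finite subset has none. The product of the polynomials $P$ in that subset guarantees (ii).

For (iii), fix $\Gamma\preceq\Delta$ and repeat the argument with constants for $v$ and $\tau$. Failure of the conclusion of Lemma 3 is a single first-order sentence. There are finitely many $\Gamma$, so we may multiply all the polynomials obtained, together with the Hessian determinant. ∎

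**Proof of Theorem 1.** For $\theta$ near zero, expand $(u_\theta,u_1,\dots,u_n)$ at $\sigma(\theta)$ and drop the constant terms. By continuity, $R$ is nonzero on this series. Its formal ridge is the Taylor series of $\sigma(\theta+\cdot)-\sigma(\theta)$. The corresponding expansion of the rival at $\tau(\theta)$ has the same value function. Thus Lemma 4 applies at every small $\theta$. At $\theta=0$ it proves (a), and we relabel accordingly.

We next establish a smooth version of Lemma 2:
$$\text{if $w$ is $\Delta$-additive near $z$ and $w\circ\sigma=0$ near $0$, then $w=0$ near $z$.}\tag{6}$$
Repeated use of (ii) shows that all derivatives of $w$ vanish along the ridge, on one fixed neighbourhood of $\theta=0$. Write $\partial_C=\prod_{i\in C}\partial/\partial s_i$. We prove by descending induction on $|C|$ that $\partial_Cw=0$ on a box around $z$. This is immediate if $C$ is not a face. If $C$ is a face, the induction hypothesis says that $\partial_Cw$ depends only on $s_C$ in some box. It vanishes on the ridge, and $\sigma_C$ is a submersion by (i), so it vanishes on a smaller box. The case $C=\emptyset$ is (6).

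(b) At each small $\theta$, property (iii) matches the row space of $D\sigma_C(\theta)$ with that of $D\tau_{C'}(\theta)$ for some interaction $C'$. At zero we have $C'=C$. For $C'\ne C$ and $i\in C\setminus C'$, the rows of $D\tau_{C'}(0)$ together with $D\sigma_i(0)$ are independent, by (i) and (iii). This persists nearby, so the match is $C'=C$ for all small $\theta$.

The submersions $\sigma_C$ and $\tau_C$ therefore have the same fibres locally. Hence $\tau_C=g_C\circ\sigma_C$ for a local diffeomorphism $g_C$. By (6), these maps agree on shared coordinates. They define an admissible local diffeomorphism $g$ with $\tau=g\circ\sigma$. Applying (6) to $u_l-v_l\circ g$ gives $u=v\circ g$ near $z$.

Both $g$ and $h$ pull $v_\theta$ back to $u_\theta$ and send $\sigma(\theta)$ to the critical point $\tau(\theta)$. With $H'=\nabla^2v_\theta(\tau(\theta))$, we get
$$Dg^\top H'Dg=H=Dh^\top H'Dh$$
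on the ridge. Hence $|\det Dg|=|\det Dh|$ there. By (1), the function
$$\log p_b-\log q_b\circ g-\log|\det Dg|$$
vanishes on the ridge. It is $\Delta$-additive by (2), so (6) proves (b).

(c) Restrict the identity for $b=1$ to the line through $z$ in direction $i$. It becomes an analytic differential equation for $g_i$, whose right-hand side is defined and nonzero on all of $\mathbb R^2$. Extend $g_i$ to the maximal solution, on an interval $I_i$. This solution is analytic and its derivative never vanishes. By analyticity, all the identities in (b) hold on $\prod_iI_i$. In particular, $u_0=v_0\circ g$ there.

Both $u_0$ and $v_0=u_0\circ h^{-1}$ tend to $-\infty$ at infinity. At a finite endpoint of $I_i$, the solution $g_i$ would be unbounded, so $v_0\circ g$ would diverge along the line while $u_0$ stayed bounded. Thus $I_i=\mathbb R$. If $g_i$ were bounded at either end, the reverse contradiction would arise. Hence each $g_i$ is a diffeomorphism of $\mathbb R$. ∎

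## 4 What Fewer Blocks Cannot Identify

### 4.1 The structure

We now show that $L$ blocks can often be explained by a single interaction of size $L-1$, whatever the true structure is.

**Theorem 2.** *Let $2\le L\le d$, $n=L-2$ and $u_l=\log(p_{l+2}/p_1)$. There is $\varepsilon=\varepsilon(d)>0$ with the following property. Suppose*
$$u_0=-\tfrac12\sum_{i>n}s_i^2+\zeta_0,\qquad u_l=s_l+\zeta_l\quad(1\le l\le n).$$
*Suppose that $\log p_1$ and the $\zeta_l$ have bounded derivatives of every positive order, and that the derivatives of the $\zeta_l$ of orders one to three are bounded by $\varepsilon$. Then the model has a global rival whose interactions are $\{1,\dots,L-1\}$ and the remaining singletons.*

For any $\Delta$, such models arise by starting from $p_1\propto\prod_i(\cosh s_i)^{-2}$ with constant $\zeta_l$, and adding small $\Delta$-additive sums of bump functions to the log-densities. The hypotheses then survive perturbations that are uniformly small with their derivatives. The free coefficients at $z=0$, up to any fixed order, fill an open set.

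If $L\le k+1$, the rival is strictly simpler than every structure of order $k$ with at least two non-singleton interactions. For these structures, no polynomial $R$ makes Theorem 1(a) true with $k+1$ blocks.

**Lemma 5.** *Let $\rho(x,y)$ be smooth and positive on $\mathbb R^n\times\mathbb R^m$, $m\ge2$, and let $\log\rho$ have bounded derivatives of every positive order. There is a diffeomorphism preserving $x$ and $|y|$ that carries $\rho$ to a smooth positive density of the form $\rho'=\psi(x,y_1^2)e^{-\beta|y|^2}$.*

*Proof.* Let $\bar\rho(x,r)$ be the mean of $\rho$ over the sphere $|y|^2=r$. It is a smooth even function of $\sqrt r$, and hence smooth for $r\ge0$. For $j\le m$ we have $|\partial_r^j\bar\rho|\le B\bar\rho$ with a uniform constant $B$. For $r\ge1$ this follows from the chain rule. For $r\le1$, bound $\partial_r^j\bar\rho$ by the derivatives of order $2j$ in $\sqrt r$, and use that $\rho$ varies by a bounded factor on the unit ball. Thus, for large $\beta$, the function $T=e^{\beta r}\bar\rho$ has positive $r$-derivatives of orders $0,\dots,m$.

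Let $A_j$ send a function $\varphi(r)$ to the mean of $\varphi(y_1^2+\dots+y_j^2)$ over the sphere $|y|^2=r$ in $\mathbb R^{j+1}$. The densities $\rho$ and $\rho'$ have equal spherical means precisely when $A_{m-1}\cdots A_1\psi=T$. The first $j$ coordinates of a uniform point on a sphere in $\mathbb R^{j+2}$ are uniform in a ball. Therefore
$$A_{j+1}A_j\varphi(r)=\tfrac j2\,r^{-j/2}\int_0^r\varphi(t)\,t^{j/2-1}dt,$$
and this operator has inverse $E_j=1+\frac2jr\partial_r$. In particular, each $A_j$ is injective. A solution is thus
$$\psi=\begin{cases}E_1E_3\cdots E_{m-2}\,T,&m\text{ odd},\\ E_1E_3\cdots E_{m-1}\,A_mT,&m\text{ even}.\end{cases}$$
Each product of the $E_j$ has the form $1+\sum_{1\le j\le m/2}a_jr^j\partial_r^j$ with $a_j\ge0$. The operator $A_m$ is an average of dilations and preserves positivity of derivatives. Hence $\psi>0$.

It remains to transport $\rho$ to $\rho'$. Put $\omega=\rho-\rho'$. For $O\in SO(m)$, choose a bounded measurable skew-symmetric logarithm $Z_O$. With normalized Haar measure, define
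$$Y(x,y)=-\int_{SO(m)}\int_0^1\omega(x,e^{tZ_O}y)\,Z_Oy\;dt\,dO .$$
This field is smooth and tangent to the spheres. The divergence of the integrand is $\frac d{dt}\omega(x,e^{tZ_O}y)$. Since $\omega$ has zero spherical means, $\operatorname{div}Y=\omega$.

For $\rho_t=(1-t)\rho+t\rho'$, we obtain $\partial_t\rho_t+\operatorname{div}Y=0$. The flow of $Y/\rho_t$ stays on compact spheres, so it exists up to time one, and it carries $\rho$ to $\rho'$. ∎

**Proof of Theorem 2.** Use the coordinates $x=(u_1,\dots,u_n)$ and $y=(s_{n+1},\dots,s_d)$. Then $u_0$ is uniformly concave in $y$. After translating $y$ by its maximizer for each $x$,
$$u_0=a(x)-\tfrac12|y|^2+\eta(x,y),$$
where $\eta$ and $\nabla_y\eta$ vanish at $y=0$.

Write $\eta=\frac12y^\top\Lambda(x,y)y$ with $\Lambda$ symmetric. To do so, use Taylor's integral formula for $|y|\le2$, use $\Lambda=2\eta I/|y|^2$ for $|y|\ge1$, and patch with a cutoff. The matrix $\Lambda$ and each of its derivatives are $O(1/(1+|y|))$. For orders zero and one the bound is $O(\varepsilon/(1+|y|))$. Replacing $y$ by $(I-\Lambda)^{1/2}y$ gives
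$$u=\big(a(x)-\tfrac12|y|^2,\ x\big).$$

Each of these coordinate changes has Jacobian matrix within $O(\varepsilon)$ of the identity and bounded derivatives of every positive order. For small $\varepsilon$ they are global diffeomorphisms, and the transformed density of block 1 satisfies Lemma 5 with $m=d-n\geq2$.

The map from that lemma preserves $u$. In the final coordinates, every log-density is therefore a function of the $L-1$ variables $(x,y_1)$ plus a multiple of $y_2^2+\dots+y_m^2$. ∎

### 4.2 The sources

For completeness, we recall why few blocks do not identify the sources. The construction is of the kind used in [2, 13].

Let $L\le d-1$. On some open set, the contrasts have constant rank at most $d-2$. Choose coordinates there in which they do not depend on the last two. If $\rho$ is the density of block 1 in these coordinates and $\chi$ is a bump function, the flow of
$$\rho^{-1}\big((\partial_d\chi)\,e_{d-1}-(\partial_{d-1}\chi)\,e_d\big)$$
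preserves $\rho$ and all contrasts. It therefore preserves every block, and it moves only a compact set.

If $[d]\notin\Delta$, each component of a relabelled admissible map ignores some variable. Such a map cannot be the identity outside a compact set unless it is the identity everywhere. So the flow mixes the sources in a way that is not admissible.

## 5 Related Works

Nonstationarity was brought to nonlinear ICA in [3] and treated in general form in [4]. Table 1 lists the results nearest to ours. Their assumptions and conclusions differ, so the counts are not interchangeable.

| Work | Mixing | Latent law | Blocks | Recovered |
|---|---|---|---|---|
| [4] | nonlinear | independent | $2d+1$ | sources |
| [5] | nonlinear | Markov network | $2d+\lvert E\rvert+1$ | graph, sources up to ambiguity |
| [7] | linear | linear causal model | $d$ | graph, sources up to ambiguity |
| [8] | linear | multi-node interventions | order $\log d$ | graph, sources |
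| Theorem 1 | nonlinear | order $k$, generic critical point | $k+3$ | structure, local latent laws |

**Table 1.** Numbers of blocks sufficient for identification, each under its own nondegeneracy conditions.

The closest result is that of Zhang, Xie, Ng and Zheng [5]. They also select a simplest explanation, and our sets $J_i$ correspond to their intimate neighbours. They too obtain a relabelling from a nonzero term of a determinant. Their condition is explicit, uses only two derivatives, and yields information on the sources. Ours requires a critical point and more smoothness, and removes the dependence on the size of the graph.

Ng et al. [6] recover directed graphs for restricted classes of mechanisms. Logarithmic counts for nonlinear mixing are available with paired interventional data [9]. Jiang and Aragam [12] identify latent graphs from single-node interventions under graphical conditions on the measurements. Constant numbers of environments are known to suffice when the causal variables themselves are observed [10, 11]. In particular, Montagna [10] uses Hessians of log-density ratios at a critical point, and observes that a graph can need fewer environments than ICA does.

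Several tools come from elsewhere. Lemma 1 is an instance of the standard behaviour of characteristic varieties under submodules and direct sums [14]. Lemma 2 asserts the absence of what web geometry calls abelian relations [15]. Differentiating an equivalence at an algebraically generic point is familiar from rigidity theory [16]. Lemma 5 uses Moser's deformation method [17] and is related to the isochore Morse lemma [18].

## 6 Conclusion

For smooth models with a generic critical point, the number of blocks needed to identify the latent structure is governed by the order $k$ of the interactions and does not grow with the number of sources. We have shown that $k+3$ blocks suffice and that $k+1$ in general do not.

We have not settled the case of $k+2$ blocks, nor that of models without a critical point. The polynomial $R$ comes from a compactness argument, so we make no claim for special families such as Gaussian models. The results concern exact distributions, and estimation from finite samples remains to be studied.
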